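# Linking Hidden Coordinates: An All-or-Nothing Threshold for Rand-K Secure Aggregation of Frozen Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Coordinate-hiding secure aggregation was introduced to stop a server that freezes the model from reconstructing individual gradients over many rounds. We ask how many rounds of protection it provides. For rand-$K$ sparsification with error accumulation and no dropouts, we show that the aggregates alone determine generic gradients in the limit, up to the order of the users, at every quantization level. We then locate the loss of privacy to within one round. Let the number of users be fixed, the dimension $d$ large, and $\ln^2 d\le K\le d/2$. Let the gradient entries be independent, with bounded densities that do not depend on the user. Until just before an explicit round $J^*=\Theta(d/\ln K)$, the server cannot match the entries of two given coordinates better than chance. Just after it, if quantization is sufficiently fine, the server recovers every gradient. The cause is the rule that each user sends *exactly* $K$ entries. Leaving a few slots idle postpones linking at no communication cost. In exact arithmetic and for sufficiently many idle slots, this defense is optimal up to a constant factor among masks drawn i.i.d. across users and rounds.

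***Index Terms*—** Federated learning, secure aggregation, gradient sparsification, multi-round privacy, phase transitions.

## I. Introduction

Secure aggregation (SA) lets the server in federated learning obtain the sum of the local gradients without seeing any of them [2]. This matters because a single gradient can often be inverted to reveal training data [3]. To save bandwidth, SA can be combined with rand-$K$ sparsification, in which each user sends $K$ random entries out of $d$ and accumulates the rest.

Sami and Güler [1] showed that this combination is unsafe when the selected coordinates are public. A server that freezes the model obtains a linear system whose solution is the set of individual gradients. Their protocol TinySecAgg hides the coordinates, and they prove that a round reveals only the aggregate. They argue that reconstruction then reduces to inverting the aggregate. Their theorem, however, conditions on the aggregate, and does not address what a *sequence* of aggregates reveals.

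In this work, we study that sequence. With sufficiently fine quantization, the server soon learns the $N$ values that the $N$ honest users hold at each coordinate. Only the *linkage* remains hidden: which values, across coordinates, belong to the same user. Under the assumptions listed below, the linkage is lost at round

$$J^*\triangleq\frac{d\,\ln N!}{\ln(1/\lambda)},\qquad \lambda\triangleq\binom dK^{N}\Big/\binom{Nd}{NK}. \tag{1}$$

Our contributions, all for a frozen model without dropouts, are as follows.

1) For every quantization level and every $1\le K<d$, almost every collection of gradients can be estimated consistently from the aggregates, up to the order of the users. Without sparsification, the same server would learn only their sum.

2) Let $N$ be fixed, $d\to\infty$ and $\ln^2d\le K\le d/2$, and let the entries be independent with bounded, user-independent densities. For every $\epsilon>0$, no two given coordinates can be linked up to round $J^*-\epsilon$. From round $J^*+\epsilon$ on, all gradients can be reconstructed, provided the quantization step is at most $d^{-4N-4}$.

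3) Under the same conditions, a polynomial-time attack succeeds after $3Nd$ rounds.

4) Padded Bernoulli masks, which run on TinySecAgg unchanged, limit the linking advantage after $J$ rounds to $NJe^{-z^2/2}$ when about $z\sqrt K$ slots are idle. In exact arithmetic, if the Bernoulli draw fills over half of the slots on average and overflows with probability $o(K^{-2})$, no i.i.d. mask law with the same budget and rate lasts more than $3+o(1)$ times as long.

## II. Related Works

Multi-round attacks on SA typically exploit changing participation. Reference [4] assumes that the participation pattern is known, and [5] reconstructs it with the help of participation counts. Reference [6] recovers hidden aggregation weights in decentralized learning by lattice reduction. In these works one coefficient matrix multiplies all coordinates, so no linking problem arises. Here, each coordinate has its own hidden coefficients.

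Sparse aggregation with hidden coordinates has also been developed for top-$K$ sparsification [7], and for two-server aggregation with differential privacy [8]. To our knowledge, no earlier work bounds, from either side, the number of rounds for which hiding the coordinates alone prevents reconstruction.

The closest mathematical work concerns the pooled data problem, where hidden labels are recovered from counts. Its threshold was determined up to a factor $1+o(1)$ in [9], [10]. Our model differs in that the counts are constant and the information lies in the pools. We borrow from [9] the classification of false solutions by the components of an overlap graph. The new ingredient is Lemma 1, which sharpens the threshold in our model to a single round. All-or-nothing transitions, and second-moment proofs of their lower halves, appear in [11]; see also [12]. Very narrow critical windows are known for the symmetric perceptron [13].

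Our unmixing step adapts the separability argument of nonnegative matrix factorization [14]. Truncation and padding of Bernoulli samples is used for differentially private training in [15]. Our optimality proof relies on the quantum product test [16], [17].

## III. Problem Formulation

We use the model of [1, Secs. III–IV]. Colluding users can subtract their own contributions, so $N\ge2$ counts only the honest users. As the model is frozen, user $i$ has a fixed gradient $\Delta_i\in\mathbb R^d$, which is row $i$ of a matrix $\mathbf\Delta$.

Call a binary $N\times d$ matrix *balanced* if every row has exactly $K$ ones. Under rand-$K$, the masks $\mathbf B^t=(b_i^t(\ell))$ of rounds $t=1,2,\dots$ are uniformly random balanced matrices, independent of each other and of $\mathbf\Delta$. Let $p\triangleq K/d$. Let $\tau_i^t(\ell)$ be the last round before $t$ in which user $i$ selected $\ell$, or $0$ if there is none. With error accumulation, the aggregate is

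$$y^t(\ell)=\sum_{i=1}^N f_q\big(a_i^t(\ell)\Delta_i(\ell)\big),\qquad a_i^t(\ell)\triangleq b_i^t(\ell)\big(t-\tau_i^t(\ell)\big). \tag{2}$$

Here $f_q$ is unbiased stochastic rounding to a neighboring multiple of $1/q$, with fresh randomness at each use, and $q=\infty$ denotes exact arithmetic. Overflow of the finite field is disregarded.

### A. Threat Model

The server is honest but curious, and observes $\mathbf Y^J\triangleq(y^1,\dots,y^J)$. Our attacks use nothing else, so they apply to every protocol that outputs (2). Our privacy guarantees concern the aggregates, which by [1, Thm. 1] are all that the rounds of TinySecAgg reveal.

Since (2) is symmetric in the users, we say that the server *reconstructs* $\mathbf\Delta$ if it finds every entry to within $1/q$, up to one reordering of the rows.

### B. Linkage

A *shuffle* is a tuple $\sigma=(\sigma_1,\dots,\sigma_d)$ of permutations of $[N]$. It acts on a matrix by moving entry $(i,\ell)$ to $(\sigma_\ell(i),\ell)$. It is *trivial* if all $\sigma_\ell$ are equal. Let $\mathbf V$ be $\mathbf\Delta$ with each column sorted. A server that knows only $\mathbf V$ has all the values but none of the linkage.

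Where stated, we assume the following.

- **(A1)** The entries of $\mathbf\Delta$ are independent. Those in the same column share a density, and all densities are bounded by a constant $L$.
- **(A2)** $N$ is fixed, $d\to\infty$, and $\ln^2d\le K\le d/2$.

Implicit constants may depend on $N$ and $L$, and information is measured in nats. Our question is:

- For how many rounds does hiding the coordinates keep the gradients from being reassembled?

## IV. Reconstruction Without the Coordinates

Call a round *solo* for $(i,\ell)$ if user $i$ alone selects $\ell$ in it. In such a round, $y^t(\ell)$ is a rounded integer multiple of $\Delta_i(\ell)$. The attack guesses one solo round per user, and checks the guess against all other rounds. This separates the $N$ selection histories at coordinate $\ell$, in an unknown order. It then orders them so that every user sends exactly $K$ entries in every round.

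**Algorithm 1: Reconstruction From the Aggregates**

*Step 1 (Unmixing).* Let $\eta\triangleq N(NJ+1)/q$. For each $\ell$, search for $t_1,\dots,t_N,g_1,\dots,g_N\in[J]$ such that, for every $t\in[J]$, some $\mathbf c^t\in\{0,\dots,J\}^N$ satisfies

$$\Big|y^t(\ell)-\sum_{j=1}^N c^t_j\,\frac{y^{t_j}(\ell)}{g_j}\Big|\le\eta. \tag{3}$$

Set $W^t_{j\ell}=\mathbb 1[c_j^t>0]$. From the history $(W^t_{j\ell})_{t\le J}$, compute the coefficient $a$ of (2) at round $t_j$, and set $\widehat V_{j\ell}=y^{t_j}(\ell)/a$.

*Step 2 (Linking).* Find a shuffle $\sigma$ such that $\sigma\mathbf W^t$ is balanced for all $t\le J$. Output $\sigma\widehat{\mathbf V}$.

*Step 2′ (Efficient alternative).* Assign two positions of $\widehat{\mathbf V}$ to the same user if the difference of their indicator matrices lies in the span of $\{\mathbf W^t-\mathbf W^1\}_{t\le J}$.

## V. The Padded Bernoulli Framework

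The defense changes only the law of the masks. Fix a rate $0<\rho<K/d$, and let

$$\delta\triangleq\Pr[\mathrm{Bin}(d,\rho)>K].$$

### A. Offline Phase

Each user selects every coordinate independently with probability $\rho$, and redraws if more than $K$ are selected. Denote the resulting law by $\mu_\rho$. The user fills its remaining slots with arbitrary unselected coordinates, and runs the offline phase of TinySecAgg on these $K$ coordinates.

### B. Online Phase

The user sends the value zero in each padding slot and keeps the accumulated error of that coordinate. The aggregate is then (2) with masks drawn from $\mu_\rho$. All message sizes are unchanged.

For a mask law $\mu$ on $\{0,1\}^d$, used independently by all users in all rounds, define the *linking advantage*

$$\mathrm{Adv}_J(\mu)\triangleq\sup_{\mathbf\Delta,\sigma}\ \mathrm{TV}\big(\mathcal L(\mathbf Y^J\mid\mathbf\Delta),\ \mathcal L(\mathbf Y^J\mid\sigma\mathbf\Delta)\big),$$

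where $\mathcal L$ denotes the law and TV the total variation distance.

## VI. Discussion

The threshold has a simple explanation. A uniformly random matrix with $NK$ ones is balanced with probability $\lambda$. Under (A2), Stirling's formula gives

$$\lambda=(1+o(1))\sqrt N\,\big(2\pi K(1-p)\big)^{-(N-1)/2}. \tag{4}$$

One therefore expects $(N!)^d\lambda^J=\lambda^{J-J^*}$ false shuffles to survive $J$ rounds. Just before $J^*$ there are many, and they are unrelated to the truth. Just after $J^*$ there are none.

To prove this to within one round, we control the survival probability of a typical shuffle with relative error $O(1/d)$. The usual local limit error $O(1/K)$ is too large when $K$ is small. Lemma 1 instead combines a symmetry with an exact averaging identity.

For scale, take $N=5$, $d=10^6$, $K=10^4$ and exact arithmetic. Under (A1), Theorem 2 exposes all values within $2100$ rounds with probability above $0.99$, whereas (1) evaluates to about $2.25\times10^5$.

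Two limitations should be noted. First, our finite-round attacks assume a precision far above the $q=2^{20}$ used in [1]. Theorem 1 covers that precision, but gives no rate. Second, real gradients are correlated across coordinates, and a server may use these correlations to link values earlier. Our privacy guarantees bound only what the aggregates add to knowledge of $\mathbf V$.

## VII. Theoretical Analysis

Theorems 1–4 concern rand-$K$ masks.

**Theorem 1 (Identifiability):** *Let $N\ge2$, $1\le K<d$ and $q$ be arbitrary. There is an estimator based on $\mathbf Y^J$ that, for Lebesgue-almost every $\mathbf\Delta$, converges almost surely to $\mathbf\Delta$ up to the order of the rows as $J\to\infty$.*

*Proof:* See App. A. □

**Theorem 2 (Unmixing):** *Assume (A1). Except with probability at most*

$$Nd\,e^{-Jp(1-p)^{N-1}}+4LN^2d\,(J+1)^{4N+2}/q, \tag{5}$$

*there is a shuffle $\sigma^*$ such that Step 1 returns $\mathbf W^t=\sigma^*\mathbf B^t$ for all $t\le J$, and $\widehat{\mathbf V}$ is entrywise within $1/q$ of $\sigma^*\mathbf\Delta$. Step 1 uses $d(J+1)^{O(N)}$ arithmetic operations.*

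*Proof:* The first term of (5) bounds the probability that some $(i,\ell)$ has no solo round. Suppose that all have one. Condition on the masks, fix $\ell$, and write $\mathbf a^t$ and $\mathbf x$ for the vectors $(a_i^t(\ell))_i$ and $(\Delta_i(\ell))_i$.

Each aggregate has rounding error at most $N/q$, so rounding changes the left side of (3) by at most $\eta$. Hence the search has a solution: take $t_j$ solo for user $j$, $g_j=a_j^{t_j}$ and $\mathbf c^t=\mathbf a^t$.

Conversely, (3) implies $|\langle\mathbf z,\mathbf x\rangle|\le2\eta$ for

$$\mathbf z=\mathbf a^t-\sum_jc_j^t\,\mathbf a^{t_j}/g_j.$$

There are at most $(J+1)^{3N+1}$ vectors of this form. Each nonzero one has an entry of magnitude at least $J^{-N}$, so it satisfies the inequality with probability at most $4L\eta J^N$. A union bound over these vectors and over $\ell$ gives the second term of (5).

Outside that event, every solution has $\mathbf a^t=\mathbf M\mathbf c^t$ for all $t$, where $\mathbf M$ is the nonnegative matrix with columns $\mathbf a^{t_j}/g_j$. The solo rounds show that every standard basis vector is the image of a nonnegative vector. Thus $\mathbf M$ has a nonnegative inverse, and is a permutation matrix times a positive diagonal matrix.

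It follows that $(W^t_{j\ell})_t$ is the history of one user, a different one for each $j$, and that $t_j$ is solo for this user. So $\widehat V_{j\ell}$ has error at most $1/q$. Exhaustive search gives the operation count. □

**Theorem 3 (All-or-Nothing):** *Assume (A1) and (A2), and fix $\epsilon>0$.*

*1) If $q\ge d^{4N+4}$, then Steps 1 and 2, run on the first $\lceil J^*+\epsilon\rceil$ rounds, reconstruct $\mathbf\Delta$ with probability $1-o(1)$.*

*2) Let $q$ be arbitrary. If $S\subseteq[d]$, $|S|\le\sqrt d$ and $J\le(1-|S|/d)J^*-\epsilon$, then the columns $\mathbf\Delta_S$ satisfy*

$$I(\mathbf\Delta_S;\mathbf Y^J\mid\mathbf V)=o(1). \tag{6}$$

*Moreover, let $J\le J^*-\epsilon$, and let the server use $(\mathbf Y^J,\mathbf V)$ to pick one entry from each column. The fraction of picked entries belonging to each user tends to $1/N$ in probability.*

*3) If $q=\infty$ and $J\le J^*-\epsilon$, then $I(\mathbf\Delta;\mathbf Y^J\mid\mathbf V)=J\ln(1/\lambda)-o(1)$.*

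*Proof:* See Apps. B and C. □

*Remark 1:* Since $J^*=o(d)$, (6) holds for sets of bounded size up to round $J^*-\epsilon$. For $\epsilon<1/2$, at most one round is left undecided. In exact arithmetic, at round $\lfloor J^*-\epsilon\rfloor$ the server holds all but $O(\ln K)$ of the $d\ln N!$ nats of linkage, and still cannot link two given coordinates.

**Theorem 4 (Computation Complexity):** *Assume (A1), (A2) and $q\ge d^{4N+4}$. With $J=3Nd$, Steps 1 and 2′ reconstruct $\mathbf\Delta$ with probability $1-o(1)$, using $d^{O(N)}$ arithmetic operations.*

*Proof:* The bound (5) tends to zero. Let $\mathcal A$ be the affine space of real matrices with all row sums equal to $K$. The difference of two indicator matrices is parallel to $\mathcal A$ exactly when the two positions share a row. So it suffices to show that the affine hull $\mathcal A_t$ of $\mathbf B^1,\dots,\mathbf B^t$ equals $\mathcal A$ by round $3Nd$.

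Suppose that $\mathcal A_t$ has codimension $r\ge1$ in $\mathcal A$. Then there are $N+r$ positions whose entries, on $\mathcal A_t$, are determined by the other entries. Some row contains $w\ge1+r/N$ of them.

Condition on $\mathbf B^{t+1}$ outside these $w$ positions. This fixes the number $k$ of ones inside. The $\binom wk$ fillings are equally likely, and at most one lies in $\mathcal A_t$. Also,

$$\Pr[k\in\{0,w\}]\le(1-p)^w+p^w\le(1-p)^{w-1}.$$

Hence the dimension grows with probability at least

$$\tfrac12\big(1-e^{-pr/N}\big)\ge\big(2+2N/(pr)\big)^{-1}.$$

The total waiting time is therefore dominated by a sum of independent geometric variables, one for each $r\le Nd$. This sum has mean $2Nd+O(p^{-1}\ln d)=(2+o(1))Nd$ and variance $O(d+p^{-2})=o(d^2)$. Chebyshev's inequality completes the proof. □

*Remark 2:* Dropouts shorten the protection. Suppose that users drop out independently with a fixed probability $\theta\in(0,1)$, and that an absent user has a zero mask, as in [1]. Theorem 2 then holds with $p(1-\theta)$ in place of $p$. A history of user $i$ rules out user $j$ once it contains a round in which $j$ is absent. This has probability $p\theta(1-\theta)$ per round. Under the hypotheses of Theorem 4, a server that sees the dropouts thus needs only $O(p^{-1}\ln d)$ rounds.

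**Theorem 5 (Unlinkability):** *1) For all $N$, $J$ and $q$,*

$$\mathrm{Adv}_J(\mu_\rho)\le1-(1-\delta)^{NJ}\le NJ\delta.$$

*2) Let $q=\infty$, $d\rho\ge(K+1)/2$ and $\delta\le(5K)^{-2}$. Let $\mu$ be any mask law that selects at most $K$ coordinates, and selects each coordinate at least as often as $\mu_\rho$ does. Then*

$$\mathrm{Adv}_J(\mu)\ge1-\exp\Big(-(1-5K\sqrt\delta)\,\lfloor N/2\rfloor J\delta\Big).$$

*Proof:* See App. D. □

*Remark 3:* If $d\rho=K-z\sqrt K$, the Chernoff bound gives $\delta\le e^{-z^2/2}$. With $K=10^4$ and $N=100$, leaving about $8\%$ of the slots idle keeps the advantage below $2\times10^{-6}$ for $10^6$ rounds. The defense protects the linkage only, and does not hide $\mathbf V$.

## VIII. Conclusion

For frozen gradients, hiding the rand-$K$ coordinates delays reconstruction but does not prevent it. Under (A1), (A2) and fine quantization, the delay is $J^*$ rounds, to within one round. Padded Bernoulli masks remove the exact count on which linking relies. Open directions include the threshold under coarse quantization, top-$K$ masks, and whether a polynomial-time attack can close the $O(\ln K)$ gap between Theorems 3 and 4.

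## Appendix A: Proof of Theorem 1

Extend the masks and the rounding randomness to $t\le0$. This makes (2) stationary and ergodic, with all moments finite. The stationary process agrees with the original one once every position has been selected. Hence time averages estimate its moments consistently.

Rounding is unbiased and independent, so it does not change the expected product of entries $y^t(\ell)$ with distinct indices $(t,\ell)$. Joint cumulants add over independent users. Therefore, for $\ell\ne\ell'$,

$$\mathrm{cum}\big(y^1(\ell),\dots,y^k(\ell)\big)=\kappa_k\sum_i\Delta_i(\ell)^k,$$

$$\mathrm{Cov}\big(y^1(\ell),y^1(\ell')\big)=\gamma\sum_i\Delta_i(\ell)\Delta_i(\ell'),$$

where $\kappa_k$ and $\gamma$ are the corresponding quantities for one user's coefficients $a^t(\ell)$. We show that they are nonzero.

Let $r=1-p$. We have $\mathbb Ea^t=1$. Given a selection at time $s<t$, the mean of $a^t$ is $p(1+r+\dots+r^{t-s-1})=1-r^{t-s}$, whatever the earlier history. So for $t_1<\dots<t_k$,

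$$\mathbb E[a^{t_1}\cdots a^{t_k}]=\prod_{j<k}\big(1-r^{t_{j+1}-t_j}\big)=\det\big[r^{|t_i-t_j|/2}\big]_{i,j}.$$

The last identity follows by row reduction, and is familiar from determinantal renewal processes [18]. Expanding the determinant by cycles and comparing with the moment–cumulant formula gives

$$\kappa_k=(-1)^{k-1}\sum_{s}\prod_{i=1}^kr^{|i-s(i)|/2}\ne0,$$

where $s$ ranges over the $k$-cycles of $[k]$.

Next, let $c=p(1-p)/(d-1)>0$. Two given coordinates are both selected with probability $p^2-c$, and both omitted with probability $r^2-c$. Thus

$$1+\gamma=(p^2-c)\sum_{j,k\ge0}(r^2-c)^{\min(j,k)}r^{|j-k|}=\frac{(p^2-c)(2-p)}{p^2(2-p)+pc}<1.$$

The server can therefore estimate the first $N$ power sums of each column. They determine the column's multiset of entries continuously. It can also estimate the inner product of column $1$ with each other column. For almost every $\mathbf\Delta$, the $N!$ matchings of two columns give distinct inner products, so the closest matching is eventually the true one. □

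## Appendix B: Counting the Surviving Shuffles

We assume (A2). The letters $c,C$ denote positive constants independent of $d$ and $K$.

If $X$ is a sum of independent Bernoulli variables and has variance $v$, then $|\mathbb Ee^{\mathrm ixX}|\le e^{-v(1-\cos x)}$. Fourier inversion gives

$$\max_k\Pr[X=k]\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dx}{1+v(1-\cos x)}=(1+2v)^{-1/2}. \tag{7}$$

This covers hypergeometric variables, which are distributed as such sums [19].

Partition the $Nd$ positions into $N$ labeled parts of size $d$. Let $n_{ij}$ count the positions of row $i$ in part $j$, and let $P(\mathbf n)$ be the probability that a uniformly random balanced matrix has $K$ ones in every part. Such a matrix is an i.i.d. Bernoulli$(p)$ matrix conditioned on its row sums. Hence

$$P(\mathbf n)=b_0^{-N}\Pr[\text{all row and column sums of }\mathbf X\text{ equal }K], \tag{8}$$

where the $X_{ij}\sim\mathrm{Bin}(n_{ij},p)$ are independent and $b_0=\Pr[\mathrm{Bin}(d,p)=K]=\Theta(K^{-1/2})$.

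A shuffle $\sigma$ defines such a partition, with $n_{ij}=|\{\ell:\sigma_\ell(i)=j\}|$. Then $P(\sigma)\triangleq P(\mathbf n)$ is the probability that $\sigma\mathbf B^t$ is balanced. Put $D\triangleq\sum_{i,j}(n_{ij}/d-1/N)^2$.

**Lemma 1:** *If all $n_{ij}\ge d/(2N)$, then $P(\mathbf n)=\lambda\,(1+O(D+1/d))$.*

*Proof:* Let $g(x)=e^{-\mathrm ipx}(1-p+pe^{\mathrm ix})$. One of the $2N$ constraints in (8) is redundant, so

$$P(\mathbf n)=\frac{b_0^{-N}}{(2\pi)^{2N-1}}\int_{[-\pi,\pi]^{2N-1}}\prod_{i,j}g(u_i+v_j)^{n_{ij}}\,d\xi,$$

where $\xi=(u_1,\dots,u_N,v_1,\dots,v_{N-1})$ and $v_N=0$. The integrand has modulus at most

$$\exp\Big(-\frac K{4N}\sum_{i,j}\big(1-\cos(u_i+v_j)\big)\Big)\le e^{-cK\|\xi\|^2}. \tag{9}$$

The inequality holds because the sum vanishes on the cube only at $0$, where its Hessian is positive definite.

Let $\Omega=\{\|\xi\|_\infty\le1/2\}$. The complement of $\Omega$ contributes $O(K^{N/2}e^{-cK})$, which is $o(\lambda/d)$ since $K\ge\ln^2d$.

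For $|x|\le1$, the function $h(x)=\ln(1+p(e^{\mathrm ix}-1))-\mathrm ipx$ satisfies $e^h=g$ and $|h(x)|\le px^2$. For real doubly stochastic matrices $\mathbf R$ with all entries at least $1/(2N)$, define

$$\Phi(\mathbf R)=\frac{b_0^{-N}}{(2\pi)^{2N-1}}\int_\Omega\exp\Big(d\sum_{i,j}R_{ij}\,h(u_i+v_j)\Big)d\xi.$$

The bound (9) still applies, and each derivative in $\mathbf R$ brings down a factor $O(K\|\xi\|^2)$. So $\Phi$ and its second derivatives are $O(K^{N/2}K^{-(2N-1)/2})$, which is $O(\lambda)$ by (4).

Let $\mathbf U$ have all entries $1/N$. Since $\Phi$ is invariant under row permutations, so is its differential at $\mathbf U$. The average of $\mathbf R-\mathbf U$ over row permutations is zero, so the differential vanishes on $\mathbf R-\mathbf U$. Taylor's theorem gives

$$P(\mathbf n)=\Phi(\mathbf U)+O\big(\lambda(D+1/d)\big). \tag{10}$$

To evaluate $\Phi(\mathbf U)$, draw the partition uniformly among *all* partitions into labeled parts of size $d$. Any fixed matrix with $NK$ ones then has $K$ ones in every part with probability exactly $\lambda$. Hence $\mathbb EP(\mathbf n)=\lambda$.

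Each $n_{ij}$ is now hypergeometric with mean $d/N$, so $\mathbb ED=O(1/d)$. By Hoeffding's inequality [20], the hypothesis of the lemma fails with probability at most $Ce^{-cd}=o(\lambda/d)$. Averaging (10), and using $0\le P\le1$ on the exceptional event, yields $\Phi(\mathbf U)=\lambda(1+O(1/d))$. □

For $S\subseteq[d]$, let $\mathcal G_S$ be the group of shuffles with $\sigma_\ell=\mathrm{id}$ for all $\ell\in S$.

**Lemma 2:** *If $|S|=m\le\sqrt d$ and $J=(1+o(1))J^*$, then*

$$\sum_{\sigma\in\mathcal G_S\ \mathrm{nontrivial}}P(\sigma)^J\le(1+o(1))\,(N!)^{d-m}\lambda^J+o(1).$$

*Proof:* Let $\beta=\ln N!/(N-1)\ge\ln2$. By (1) and (4),

$$J=o(d),\qquad \tfrac12J\ln K=(\beta+o(1))\,d. \tag{11}$$

Let $\phi(u)=u\ln(eN!/u)$, which increases on $(0,1]$ and tends to $0$ as $u\to0$. Fix a constant $u_0\le1/2$, to be chosen small.

Associate with $\sigma$ the bipartite graph on two copies of $[N]$ whose edges are the pairs $(i,j)$ with $n_{ij}\ge u_0d/N^2$. For all but at most $u_0d$ coordinates, $\sigma_\ell$ is a perfect matching of this graph. So each component has equally many vertices on both sides. Let these numbers be $N_1,\dots,N_r$. The number of shuffles with a given graph is at most

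$$\exp\Big(d\sum_{k=1}^r\ln N_k!+d\,\phi(u_0)\Big). \tag{12}$$

A spanning forest has $2N-r$ edges. Given the entries of $\mathbf X$ outside the forest, the row and column sums determine those on it, by successive removal of leaves. So (7) and (8) give

$$P(\sigma)\le CK^{N/2}K^{-(2N-r)/2}=CK^{-(N-r)/2}, \tag{13}$$

where $C$ may depend on $u_0$. There are boundedly many graphs, and we distinguish three cases.

*Case $1<r<N$.* The ratio $\ln k!/(k-1)$ is the mean of $\ln2,\dots,\ln k$, so it increases strictly in $k$. Some component has $1<N_k<N$. Hence $\sum_k\ln N_k!\le(N-r)\beta-c_0$ for a constant $c_0(N)>0$.

By (11)–(13), these shuffles contribute at most $\exp(d[\phi(u_0)-c_0+o(1)])$. This is $o(1)$ once $u_0$ is small.

*Case $r=N$.* The graph is a perfect matching. Thus $\sigma$ differs from a trivial shuffle in $s=ud$ coordinates, with $1/d\le u\le u_0$. For each $s$ there are at most $N!\,e^{d\phi(u)}$ such shuffles. To bound $P(\sigma)$, we may relabel the parts so that the trivial shuffle is the identity.

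Some row is moved in $w$ coordinates, where $2s/N\le w\le d/2$. Given the other rows, balance prescribes how many of these $w$ coordinates that row selects. This number is hypergeometric, with variance

$$wp(1-p)\frac{d-w}{d-1}\ge\frac{uK}{2N}.$$

By (7), (11) and $\beta>1/2$, for large $d$,

$$P(\sigma)^J\le\exp\Big(-\frac{d\,\ln(1+uK/N)}{2\ln K}\Big).$$

Choose $u_0$ so that also $\phi(u_0)\le1/12$. Then $\ln(1+uK/N)\ge4\phi(u)\ln K$ for all $u\in[1/d,u_0]$ and large $d$, as follows.

- If $u\ge K^{-1/2}$, the left side is at least $\frac13\ln K$.
- If $N/K\le u\le K^{-1/2}$, the left side is at least $\ln2$ and the right side is $o(1)$.
- If $u\le N/K$, the left side is at least $uK/(2N)$ and the right side is $O(u\ln d\ln K)=o(uK)$.

So $P(\sigma)^J\le e^{-2d\phi(u)}$, and this case contributes at most

$$N!\sum_{s=1}^d\Big(\frac{s}{eN!\,d}\Big)^s=O(1/d).$$

*Case $r=1$.* Here

$$P(\sigma)\le\lambda\,e^{C(D+1/d)}.$$

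For $D\le1/(4N^2)$ this follows from Lemma 1. For larger $D$ it follows from (13) and (4), after enlarging $C$.

Let $\sigma$ be uniform on $\mathcal G_S$. Each $n_{ij}$ is a sum of independent indicators, with mean within $m\le\sqrt d$ of $d/N$. The inequalities of Hoeffding and Hölder therefore give $\mathbb Ee^{cdD}=O(1)$ for a small $c$. Since $J=o(d)$, Jensen's inequality gives

$$\mathbb Ee^{CJ(D+1/d)}\le e^{CJ/d}\big(\mathbb Ee^{cdD}\big)^{CJ/(cd)}=1+o(1).$$

This case thus contributes at most $(1+o(1))(N!)^{d-m}\lambda^J$. □

## Appendix C: Proof of Theorem 3

*Part 1.* Let $J=\lceil J^*+\epsilon\rceil$. Then $J\le d$ for large $d$, and $Jp=\Theta(K/\ln K)$ grows faster than $\ln d$. So (5) tends to zero.

Moreover, $(N!)^d\lambda^J\le\lambda^\epsilon\to0$. By Lemma 2 with $S=\emptyset$, with probability $1-o(1)$ only trivial shuffles keep all of $\mathbf B^1,\dots,\mathbf B^J$ balanced. Step 2 has the solution $(\sigma^*)^{-1}$, and every solution $\sigma$ makes $\sigma\sigma^*$ trivial. Its output therefore reconstructs $\mathbf\Delta$.

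*Part 2.* By data processing, we may take $J=\lfloor(1-m/d)J^*-\epsilon\rfloor$, where $m=|S|$. Let $\omega$ be the shuffle with $\omega\mathbf\Delta=\mathbf V$. Under (A1), it is uniform and independent of $\mathbf V$ and the masks.

Put $\mathbf Z=(\omega\mathbf B^t)_{t\le J}$. By (2), $\mathbf Y^J$ can be generated from $(\mathbf V,\mathbf Z)$ and independent rounding. Also, $(\omega,\mathbf Z)$ is independent of $\mathbf V$. Hence

$$I(\mathbf\Delta_S;\mathbf Y^J\mid\mathbf V)\le I(\omega_S;\mathbf Z).$$

Let $Q$ be the law of $J$ independent, uniformly random binary matrices with $NK$ ones. Given $\omega$, the density of $\mathbf Z$ with respect to $Q$ is

$$F_\omega=\lambda^{-J}\,\mathbb 1[\omega^{-1}\mathbf Z^t\text{ is balanced for all }t].$$

Consequently, $\mathbb E_Q[F_\omega F_{\omega'}]=(P(\omega'^{-1}\omega)/\lambda)^J$.

If $\omega$ and $\omega'$ are drawn independently given a common value of $\omega_S$, then $\omega'^{-1}\omega$ is uniform on $\mathcal G_S$. Jensen's inequality and Lemma 2 give

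$$\mathrm{KL}\big(\mathcal L(\mathbf Z\mid\omega_S)\,\|\,Q\big)\le\ln\frac{\sum_{\sigma\in\mathcal G_S}P(\sigma)^J}{(N!)^{d-m}\lambda^J}\le\ln\Big(1+o(1)+\frac{N!+o(1)}{(N!)^{d-m}\lambda^J}\Big). \tag{14}$$

The term $N!$ accounts for the trivial shuffles. The denominator is at least $\lambda^{-\epsilon}\to\infty$, so (14) is $o(1)$. Since $I(\omega_S;\mathbf Z)$ is at most the average of the left side, (6) follows.

Now let $J\le J^*-\epsilon$. As $J^*=o(d)$, we may apply (6) with $\epsilon/2$ to all pairs of coordinates, uniformly. By Pinsker's inequality, a picked entry belongs to user $i$ with probability $1/N+o(1)$. Two picked entries both do so with probability $1/N^2+o(1)$. Chebyshev's inequality gives the claim.

*Part 3.* Almost surely, the entries of each column of $\mathbf V$ are linearly independent over the rationals. For $q=\infty$, the pair $(\mathbf V,\mathbf Y^J)$ then determines $\mathbf Z$. Thus

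$$I(\mathbf\Delta;\mathbf Y^J\mid\mathbf V)=I(\omega;\mathbf Z)=J\ln(1/\lambda)-\mathrm{KL}(\mathcal L(\mathbf Z)\,\|\,Q).$$

The divergence is nondecreasing in $J$, and is $o(1)$ by (14) with $S=\emptyset$. □

## Appendix D: Proof of Theorem 5

Write $\mathbf B=(\mathbf B^t)_{t\le J}$. By (2), gradients $\sigma\mathbf\Delta$ with masks $\mathbf B$ give the same law of aggregates as gradients $\mathbf\Delta$ with masks $\sigma^{-1}\mathbf B$. Therefore

$$\mathrm{Adv}_J(\mu)\le\max_\sigma\mathrm{TV}\big(\mathcal L(\mathbf B),\mathcal L(\sigma\mathbf B)\big). \tag{15}$$

Equality holds for $q=\infty$. Indeed, if each column of $\mathbf\Delta$ has rationally independent entries, then the aggregates determine the masks.

*Part 1.* Let $Q_0$ be the i.i.d. Bernoulli$(\rho)$ law, which is invariant under shuffles. The two laws in (15) are $Q_0$ conditioned on decreasing events $E$ and $E'$, each of probability $(1-\delta)^{NJ}$. Their distance is $1-Q_0(E\cap E')/Q_0(E)$. Decreasing events are positively correlated under a product measure [21], so this is at most $1-(1-\delta)^{NJ}$.

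*Part 2.* We may assume $\delta>0$. Let $\nu$ be a product law on $\{0,1\}^d$ that maximizes the affinity $\sum_b\sqrt{\mu(b)\nu(b)}$. Write $\sqrt{1-\zeta}$ for the maximum, and $\nu_\ell$ for the marginals of $\nu$. We first show that

$$\zeta\ge\delta(1-4K\sqrt\delta). \tag{16}$$

We may assume $\zeta\le\delta$. The Cauchy–Schwarz inequality gives both $\mathrm{TV}(\mu,\nu)\le\sqrt\zeta$ and $\nu(|b|>K)\le\zeta$, where $|b|$ counts the ones.

Let $A=\{\ell:\nu_\ell<\rho\}$ and $X\sim\mathrm{Bin}(d,\rho)$. Stopping at the $(K+1)$-th success shows that $\mathbb E[X\mid X>K]\le K+1+d\rho\le3K$. Hence

$$\sum_{\ell\in A}\nu_\ell\ge\mathbb E_\nu\min(|b_A|,K)\ge\mathbb E_\mu|b_A|-K\sqrt\delta\ge\rho|A|-3K\delta-K\sqrt\delta.$$

The last step uses $\mathbb E_\mu|b_A|\ge\mathbb E_{\mu_\rho}|b_A|\ge\rho|A|-\mathbb E[X\,\mathbb 1[X>K]]$. As $\delta\le1/25$, we obtain $\sum_{\ell\in A}(\rho-\nu_\ell)\le2K\sqrt\delta$.

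Draw an i.i.d. Bernoulli$(\rho)$ vector, and independently delete a one at $\ell\in A$ with probability $1-\nu_\ell/\rho$. The result is stochastically dominated by $\nu$. Given that the original vector has more than $K$ ones, mark $K+1$ of them uniformly. Each coordinate is marked with probability $(K+1)/d$, so some marked one is deleted with probability at most

$$\frac{K+1}{d\rho}\cdot2K\sqrt\delta\le4K\sqrt\delta.$$

Thus $\nu(|b|>K)\ge\delta(1-4K\sqrt\delta)$, which proves (16).

We now use the following bound on the product test [17, Thm. 8]. Let $\psi\in(\mathbb C^2)^{\otimes d}$ be a unit vector whose largest squared overlap with a product unit vector is $1-\zeta$. Let $\mathrm{SWAP}_S$ exchange the factors in $S$ between two copies. Then

$$2^{-d}\sum_{S\subseteq[d]}\langle\psi\otimes\psi,\ \mathrm{SWAP}_S(\psi\otimes\psi)\rangle$$

is at most $1-\zeta+\zeta^2$ if $\zeta\le1/2$, and at most $3/4$ otherwise.

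Take $\psi=\sqrt\mu$. Taking absolute values shows that its closest product vector can be chosen nonnegative, so the two definitions of $\zeta$ agree. The term for $S$ is the affinity between the law of two users' masks and their law after exchanging the coordinates in $S$. The bound is nonincreasing in $\zeta$. By (16), some $S$ therefore has affinity at most $1-\delta(1-5K\sqrt\delta)$.

Let $\sigma$ exchange users $2j-1$ and $2j$ on this set $S$, for all $j\le\lfloor N/2\rfloor$. Affinity is multiplicative over independent pairs and rounds, and total variation is at least one minus the affinity. Equality in (15) completes the proof. □

## References

[1] H. U. Sami and B. Güler, "Secure gradient aggregation with sparsification for resource-limited federated learning," *IEEE Trans. Commun.*, 2024, doi: 10.1109/TCOMM.2024.3403475.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

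[3] J. Geiping, H. Bauermeister, H. Dröge, and M. Moeller, "Inverting gradients—How easy is it to break privacy in federated learning?" in *Proc. NeurIPS*, 2020.

[4] J. So, R. E. Ali, B. Güler, J. Jiao, and A. S. Avestimehr, "Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning," in *Proc. AAAI*, 2023.

[5] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, and M. Mitzenmacher, "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," in *Proc. ICML*, 2021.

[6] W. Yu, C. Ji, J. Bjerva, and Q. Li, "When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning," 2026, *arXiv:2609.08476*.

[7] H. Tang, J. Zhu, and X. Tang, "Secure aggregation with top-K sparsification in decentralized federated learning," 2026, *arXiv:2606.10780*.

[8] H. Asi, V. Feldman, H. Keller, G. N. Rothblum, and K. Talwar, "PREAMBLE: Private and efficient aggregation via block sparse vectors," 2025, *arXiv:2503.11897*.

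[9] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, and M. I. Jordan, "Decoding from pooled data: Sharp information-theoretic bounds," 2016, *arXiv:1611.09981*.

[10] J. Scarlett and V. Cevher, "Phase transitions in the pooled data problem," in *Proc. NeurIPS*, 2017.

[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[12] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," 2021, *arXiv:2102.12422*.

[13] D. J. Altschuler, "Critical window of the symmetric perceptron," *Electron. J. Probab.*, vol. 28, 2023.

[14] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" in *Proc. NeurIPS*, 2003.

[15] L. Chua et al., "Scalable DP-SGD: Shuffling vs. Poisson subsampling," in *Proc. NeurIPS*, 2024.

[16] A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin-Arthur games and tensor optimization," *J. ACM*, vol. 60, no. 1, 2013.

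[17] M. Soleimanifar and J. Wright, "Testing matrix product states," in *Proc. SODA*, 2022, *arXiv:2201.01824*.

[18] O. Macchi, "The coincidence approach to stochastic point processes," *Adv. Appl. Probab.*, vol. 7, 1975.

[19] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, vol. 27, no. 4, 1983.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[21] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
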